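# Tractable Adaptive Hashing from Conditional Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing-based model counters show that a formula has at least about $2^m$ solutions by finding solutions that satisfy $m$ parity constraints with a random right-hand side. These constraints can turn an easy formula into a hard decoding problem. We show that tailoring them to the formula avoids this. Suppose that the solution set $S\subseteq\{0,1\}^n$ can be sampled uniformly under any partial assignment. In time $n^{O(1/\varepsilon)}$ we construct $(1-\varepsilon)\log_2|S|-O(\varepsilon^{-4}\log^3 n)$ parity constraints under which a solution can be found, for every right-hand side, in time $n^{O(1/\varepsilon)}$. No independence or mixing assumption is needed. The result applies to DNNF circuits, bipartite perfect matchings and matroid bases.

We also prove matching lower bounds when $S$ is accessed only through the sampler and $n^{-c}\le\varepsilon\le c$ for a small constant $c$. With $(1-\varepsilon)\log_2|S|$ constraints, even the best tailored matrix requires $n^{\Omega(1/\varepsilon)}$ sampler calls in the worst case. The best matrix family fixed in advance has worst-case success probability $n^{-\Theta(1/\varepsilon)}$.

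## 1 INTRODUCTION

The model count of a propositional formula is the size of its solution set $S$. A leading way to bound it is to add random parity constraints and ask whether any solution survives [Stockmeyer, 1983, Gomes et al., 2006, Chakraborty et al., 2013]. Two things are required of the constraints. Solutions should survive until the number of constraints is close to $\log_2|S|$, and a solver should be able to find the survivors.

An informal example shows why it is hard to have both. Consider two sets with roughly $2^{n/2}$ elements. The first is a random subset of the cube, together with a device that completes partial assignments. We can set almost $n/2$ variables as we please, after which the rest are beyond our control. The natural constraints therefore prescribe about $n/2$ individual variables.

The second set consists of the strings in which 11% of the bits are ones. Prescribing half of the variables at random leaves no solution. Here we should cut the variables into short blocks and put about half a constraint per variable on every block. But that would constrain variables of the first set that we cannot control. Dense random constraints leave survivors in both sets, and give no apparent way to find them in either.

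Kuck et al. [2019] proposed adapting the constraints to the formula using sampled solutions. They also proposed repeating trials to compensate for a weak hash family. They described an ideal process in which every new constraint splits all current cells, and raised the question of the best trade-off between statistical and computational efficiency. Their bounds are provably valid, but the benefit of adaptation was shown only by experiment.

We determine this trade-off, up to a constant in the exponent, for parity constraints and sets accessed through a sampler that accepts partial assignments.

1. **Adaptation gives both kinds of efficiency (Theorem 1).** A matrix with $(1-\varepsilon)\log_2|S|-O(\varepsilon^{-4}\log^3 n)$ rows can be designed so that every cell contains a solution. Designing it and finding a solution in any given cell both take time $n^{O(1/\varepsilon)}$.
2. **The exponent is optimal (Theorem 2).** For $n^{-c}\le\varepsilon\le c$, some sets require $n^{\Omega(1/\varepsilon)}$ sampler calls, even if the designer knows $S$ completely and may pass advice to the solver.
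3. **Repetition can replace adaptation at a known price (Theorem 3).** In the same range, the best fixed family needs $n^{\Theta(1/\varepsilon)}$ repetitions per success in the worst case.

Earlier theory for hashing-based counting mostly measures computational efficiency by constraint length [Ermon et al., 2014, Zhao et al., 2016, Achlioptas and Theodoropoulos, 2017, Meel and Akshay, 2020]; see also Bogdanov and Guo [2013]. These results do not give polynomial-time solvers for the constrained formula.

The closest algorithmic results come from coding theory. They concern the dual task of decoding, for sources with special structure. Pfister et al. [2001] give different rates to interleaved parts of a finite-state channel. Guruswami et al. [2019] obtain linear compression of hidden Markov sources, with a better dependence on $\varepsilon$ than ours. Our sources are arbitrary and their entropy may be far below $n$. The rate at which they produce entropy may also differ from one solution to another.

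Several of our ingredients are known:

- Average conditional entropy decreases along a random order [Han, 1978]. We need a version that holds along individual samples.
- We combine tree codes [Fano, 1963], concatenation [Forney, 1966] and coding for defective memory [Kuznetsov and Tsybakov, 1974].
- The search is a branching process in the spirit of Aldous and Vazirani [1994].
- The reverse martingale in Lemma 2 follows an idea of Aden-Ali et al. [2023].
- The passage from many cells to all cells is the doubling argument used by Alon et al. [1999].
- Advice is handled by the multi-instance method, as in Chung et al. [2020].

## 2 BACKGROUND

Logarithms are base 2, $[k]=\{1,\dots,k\}$, and matrices are over $\mathbb F_2$ unless stated otherwise.

**Lower Bounds by Hashing.** For any $A\in\mathbb F_2^{m\times n}$ and a uniformly random $b\in\mathbb F_2^m$,
$$\Pr[\exists x\in S: Ax=b]\le |S|\,2^{-m}.$$
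Exhibiting solutions for a few random $b$ is therefore evidence that $|S|=\Omega(2^m)$, however $A$ was chosen. This is why the adaptive algorithm of Kuck et al. [2019] is valid. It also underlies the set lower bound protocol of Goldwasser and Sipser [1986]. Checking the evidence requires only evaluating the formula and multiplying by $A$.

**Conditional Samplers.** Let $\mu$ be a distribution on $\{0,1\}^n$ with Shannon entropy $H(\mu)$. A *conditional sampler* for $\mu$ takes a partial assignment and returns a fresh sample from $\mu$ conditioned on it. It returns $\bot$ if the partial assignment has probability zero. It does not accept parity constraints. A conditional sampler for a set $S$ is one for the uniform distribution on $S$, in which case $H(\mu)=\log|S|$. Each call costs one step.

Such a sampler already allows its owner to estimate $|S|$ [Jerrum et al., 1986]. Our question is whether hashing can keep up: can formulas that are easy in this sense remain easy under enough parity constraints to prove a nearly tight bound?

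A satisfiability test for partial assignments would not be enough for our results unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The independent sets of a graph have a trivial such test. Their log-count is within a factor $\log(n+1)$ of the independence number, which is NP-hard to approximate within $n^{1-\delta}$ for every $\delta>0$ [Zuckerman, 2007].

## 3 TRACTABLE ADAPTIVE HASHING

**Theorem 1.** *There are a constant $C$ and randomized algorithms Design and Solve with the following properties. Let $n\ge2$ and $\varepsilon\in(0,1)$, and let $\mu$ be any distribution on $\{0,1\}^n$, given by a conditional sampler. Both algorithms run in time $n^{C/\varepsilon}$. With probability at least $1-1/n$, Design outputs a matrix $A\in\mathbb F_2^{m\times n}$ and a hint of $\mathrm{poly}(n)$ bits such that:*

*(a) $m\ge(1-\varepsilon)H(\mu)-C\varepsilon^{-4}\log^3 n$;*

*(b) for every $b\in\mathbb F_2^m$, Solve, given $b$ and the hint, finds $x$ with $\mu(x)>0$ and $Ax=b$ with probability at least $1-2^{-n}$;*

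*(c) every row of $A$ has at most $C(n/m)\,\varepsilon^{-5}\log^4 n$ ones.*

(All proofs are in the Appendix.)

Thus each successive constraint divides every current cell into two nonempty cells, and we can reach any cell efficiently.

**Corollary 1.** *Fix $\varepsilon\in(0,1)$. Let $S\ne\emptyset$ be the set of models of a DNNF circuit, of perfect matchings of a bipartite graph, or of bases of a matroid given by an independence oracle. In polynomial time one can construct, with probability at least $1-2/n$, a system of $(1-\varepsilon)\log|S|-O_\varepsilon(\log^3 n)$ parity constraints that is solvable within $S$, for every right-hand side, in expected polynomial time.*

For comparison, the strings of weight $n/10$ have a small DNNF circuit. With a uniformly random matrix and small $\varepsilon$, the same task is syndrome decoding of a random linear code, for which no polynomial-time algorithm is known.

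The corollary also gives a three-message, public-coin proof of the lower bound in which the prover runs in polynomial time. The messages are $A$, some random $b$'s, and solutions. Arnon and Rothblum [2021] obtain prover efficiency in a related setting by hashing over many rounds.

**The Idea.** We reveal the variables in random order and place constraints at the rate at which information arrives. Along a typical sample, this rate is described by a nonincreasing sequence. After rounding there are only $n^{O(1/\varepsilon)}$ such sequences, and Design finds a good one by testing.

The difficulty is that information arrives irregularly. When $H(\mu)\ll n$, local shortfalls can be of order $\log^2 n$ bits, which is too much to cover by search. We therefore let the solver handle poor groups of variables first and ignore some of their parities. An outer code passes the resulting discrepancies to better groups.

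**Parameters.** Replace $\varepsilon$ by a power of two in $[\varepsilon/256,\varepsilon/128]$. It then suffices to prove (a) with $1-50\varepsilon$ in place of $1-\varepsilon$. Put
$$q=1/\varepsilon,\quad L=\lceil\log n\rceil,\quad a=2L,\quad \sigma=10L,\quad w=\sigma q,\quad D=4000qL,\quad R=qD.$$
We may assume that $n$ is large and $q\le n^{1/4}$, since otherwise $m=0$ satisfies the theorem.

Let $n_s=\lceil(1+\varepsilon)^{s-1}\rceil$ and $t_s=n_1+\dots+n_s$. Let $N$ be least with $t_N\ge4n\ln n$, and put $T=t_N$. Then $N\le2qL+2$ and $T=O(n\log n)$. Draw $J_1,\dots,J_T$ independently and uniformly from $[n]$. The *value* of an assignment $x$ at *position* $t$ is $x_{J_t}$. *Stage* $s$ consists of the positions in $(t_{s-1},t_s]$.

A *profile* is a nondecreasing sequence $(\ell_1,\dots,\ell_N)$ with entries in $\{n_1,\dots,n_N,\infty\}$. There are at most $4^N$ profiles. Given a profile, stage $s$ begins with $\max\{0,\lfloor n_s/(w\ell_s)\rfloor-1\}$ consecutive *windows*. Each window consists of $w$ *groups* of $\ell_s$ consecutive positions.

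**The Constraints.** Each group, of length $\ell$ say, receives an independent random *inner matrix* with rows numbered $k=5D+1,\dots,R$. Row $k$ is uniform on the first $\lfloor k\ell/R\rfloor$ positions and zero elsewhere. For $c\in[q]$, *layer* $c$ consists of the $r=(1-5\varepsilon)D$ rows with $k\equiv c\pmod q$. It maps the values of group $g$ to a *symbol* $y_{g,c}\in\mathbb F_{2^r}$.

For $i\in[w]$, let $\lambda(i)$ be the least $j\in[\log q]$ with $i>32w2^{-j}$. If there is none, let $\lambda(i)=q$. The $i$-th group that the solver handles will *control* only the layers $c>\lambda(i)$. The function $\lambda$ is nonincreasing, and
$$\sum_i\lambda(i)\le 32\varepsilon w\cdot q+\sum_{j\ge0}\min\{w,32w2^{-j}\}\le40w.$$

Let $w_c=|\{i:\lambda(i)<c\}|$. Let $V_c$ be a $w_c\times w$ Vandermonde matrix over $\mathbb F_{2^r}$, so that any $w_c$ of its columns are independent. The constraints of a window are
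$$V_c\,(y_{1,c},\dots,y_{w,c})^{\mathsf T}=b_c,\qquad c\in[q].\tag{1}$$
These are parity constraints on $x$. Their number is $r\sum_i(q-\lambda(i))$, which lies between $(1-45\varepsilon)wR$ and $wR$.

Together the windows give a system $A_0x=b$ with $m_0$ rows. A profile is *admissible* if $\ell_sm_0\le qRT$ for every finite $\ell_s$.

**Solving One Group.** Number the controlled rows of a group $1,\dots,d$ in increasing order. Let $\tau_1\le\dots\le\tau_d=\ell$ be the lengths of the prefixes on which they are random. Let $\nu$ be the law of the group's values given those already fixed. A string $v$ in the support of $\nu$ is *spread* if, for all $1\le e\le e'\le d$,
$$\nu(v_{\le\tau_e})\le2^{-e-3D},\qquad \nu(v_{\le\tau_{e'}}\mid v_{\le\tau_e})\le2^{D-(e'-e)}.\tag{2}$$

> **Algorithm 1: Split**
>
> **Inputs:** $\nu$; the controlled rows and their target bits; a coin of bias $f(v)$ for each string $v$.
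>
> 1. Start with $M=2^{4D}$ copies of the empty string.
> 2. For $e=1,\dots,d$: replace each string by two independent extensions to length $\tau_e$, drawn from $\nu$. Delete those that miss the target of row $e$. Fail if more than $2^{6D}$ remain.
> 3. Keep each remaining string $v$ independently with probability $f(v)$.
> 4. Return a uniformly random survivor, or fail if there is none.

**Solving a Window.** A *schedule* puts the $w$ groups into places $1,\dots,w$, with groups in places of equal $\lambda$ appearing in increasing order. A schedule is determined by the $\lambda$-value it gives each group. Hence there are at most $\binom{41w}{w}\le2^{7w}$ schedules.

Suppose all values up to the end of a window are given. A schedule is *valid* if every group with $\lambda<q$ is spread, where $\nu$ conditions on the positions before the window and on the groups in earlier places.

Validity is tested as follows. The probabilities in (2) are products of one-position conditional probabilities $p$. Estimate each $p$ from $2^{4D}$ sampler calls and add $\zeta=2^{-D}/(4T)$, obtaining $\tilde p$. Then check (2) with $\tilde p$ in place of $p$. The *label* of the window is the first schedule, in a fixed order, that passes. It is $\bot$ if none passes.

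> **Algorithm 2: Attempt**
>
> **Inputs:** a profile, the list $J$, the inner matrices, and $b$. The *state* consists of the values fixed so far.
>
> For each window, from left to right:
>
> 1. Fix the unset positions before the window by sampling given the state.
> 2. Draw $X$ given the state and compute its label $\pi$. Fail if $\pi=\bot$.
> 3. Copy from $X$ the groups whose place in $\pi$ has $\lambda=q$.
> 4. For each remaining place $i$, in order:
>    - For each layer $c$ with $i=w-w_c+1$, solve (1) for the symbols of places $i,\dots,w$. These become their targets.
>    - Let $f(v)$ be the probability that the label is $\pi$, given the state and that this group has values $v$. To toss this coin, complete the window by sampling and compute a fresh label.
>    - Run Split on the layers $c>\lambda(i)$, and add its output to the state.
>
> **Output:** a sample from $\mu$ given the final state.

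Attempt runs in time $2^{O(D)}=n^{O(1/\varepsilon)}$. Unless it fails, its output lies in the support of $\mu$ and satisfies $A_0x=b$.

**Proposition 1.** *For every $\mu$ there is an admissible profile with $m_0\ge(1-50\varepsilon)H(\mu)-O(q^4L^3)$ for which Attempt succeeds with probability at least $\gamma=4^{-N}/(16n)$. The probability is over $J$, the inner matrices, a uniform $b$, and the randomness of the algorithm.*

Design tests all admissible profiles and keeps the largest system that works. It then gives up $O(\varepsilon^{-1}\log n)$ rows to make every right-hand side solvable.

## 4 LIMITS OF ADAPTATION AND REPETITION

In this section a *solver* is any randomized algorithm that receives $A$, $b$ and an advice string, and accesses $S$ only through a conditional sampler. It succeeds if it outputs $x\in S$ with $Ax=b$. In the lower bounds, only its sampler calls are counted. Both theorems hold for an absolute constant $c>0$, all sufficiently large $n$, and $n^{-c}\le\varepsilon\le c$.

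**Theorem 2.** *For every solver making at most $n^{c/\varepsilon}$ calls, there is a set $S\subseteq\{0,1\}^n$ with $\log|S|\ge n^{1/3}$ and the following property. For every matrix with at least $(1-\varepsilon)\log|S|$ rows and every advice string of at most $2^{n^c}$ bits, the solver succeeds on a uniform $b$ with probability less than $1/2$.*

The matrix and the advice may depend on $S$ in any way. In this range the additive term in Theorem 1 is $o(\varepsilon\log|S|)$, so the optimal cost is $n^{\Theta(1/\varepsilon)}$. In particular, coming within $O(1)$ rows of $\log|S|$ can require $2^{n^{\Omega(1)}}$ calls.

**Fixed Families.** A *fixed family* is a distribution over pairs of a matrix and an advice string that does not depend on $S$. It may depend on an estimate $H$ of $\log|S|$.

**Theorem 3.** *(a) For every $H\ge n^{1/3}$ there are a fixed family with $\lceil(1-\varepsilon)H\rceil$ rows and an $n^{O(1/\varepsilon)}$-time solver with the following property. On every $S$ with $\log|S|\ge H-1$, the solver succeeds on a uniform $b$ with probability at least $n^{-O(1/\varepsilon)}$.*

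*(b) There is an $H\ge n^{1/3}$ with the following property. For every fixed family with at least $(1-\varepsilon)H$ rows and every solver making at most $2^{n^c}$ calls, there is an $S$ with $|\log|S|-H|\le1$ on which the success probability is at most $n^{-c/\varepsilon}$.*

## 5 CONCLUSIONS

Given a conditional sampler, parity constraints tailored to a formula can certify all but an $\varepsilon$ fraction of its log-count, up to an additive $O(\varepsilon^{-4}\log^3 n)$. The constrained formula remains solvable in time $n^{O(1/\varepsilon)}$, and this exponent is optimal in the sampler model. The property of the formula that the design relies on is its profile, which has $O(\varepsilon^{-1}\log n)$ bits.

These results concern lower bounds on the model count. They do not address refuting empty cells or the behavior of clause-learning solvers, and our constants are far from practical. It would be interesting to learn whether constraints with a decreasing rate profile also help existing solvers.

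## References

- D. Achlioptas and P. Theodoropoulos. Probabilistic model counting with short XORs. In *SAT*, 2017.
- I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. In *FOCS*, 2023.
- D. Aldous and U. Vazirani. "Go with the winners" algorithms. In *FOCS*, 1994.
- N. Alon, M. Dietzfelbinger, P. B. Miltersen, E. Petrank, and G. Tardos. Linear hash functions. *Journal of the ACM*, 46(5), 1999.
- N. Anari, K. Liu, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid. In *STOC*, 2019.
- G. Arnon and G. N. Rothblum. On prover-efficient public-coin emulation of interactive proofs. In *ITC*, 2021.
- A. Bogdanov and S. Guo. Sparse extractor families for all the entropy. In *ITCS*, 2013.
- S. Chakraborty, K. S. Meel, and M. Y. Vardi. A scalable approximate model counter. In *CP*, 2013.
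- K.-M. Chung, S. Guo, Q. Liu, and L. Qian. Tight quantum time-space tradeoffs for function inversion. In *FOCS*, 2020.
- S. Ermon, C. P. Gomes, A. Sabharwal, and B. Selman. Low-density parity constraints for hashing-based discrete integration. In *ICML*, 2014.
- R. M. Fano. A heuristic discussion of probabilistic decoding. *IEEE Transactions on Information Theory*, 9(2), 1963.
- G. D. Forney. *Concatenated Codes*. MIT Press, 1966.
- D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3(1), 1975.
- S. Goldwasser and M. Sipser. Private coins versus public coins in interactive proof systems. In *STOC*, 1986.
- C. P. Gomes, A. Sabharwal, and B. Selman. Model counting: A new strategy for obtaining good bounds. In *AAAI*, 2006.
- V. Guruswami, P. Nakkiran, and M. Sudan. Algorithmic polarization for hidden Markov models. In *ITCS*, 2019.
- T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 36(2), 1978.
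- M. Jerrum, A. Sinclair, and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *Journal of the ACM*, 51(4), 2004.
- M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43, 1986.
- J. Kuck, T. Dao, S. Zhao, B. Bartan, A. Sabharwal, and S. Ermon. Adaptive hashing for model counting. In *UAI*, 2019.
- A. V. Kuznetsov and B. S. Tsybakov. Coding in a memory with defective cells. *Problems of Information Transmission*, 10(2), 1974.
- K. S. Meel and S. Akshay. Sparse hashing for scalable approximate model counting: Theory and practice. In *LICS*, 2020.
- K. S. Meel and A. de Colnet. #CFG and #DNNF admit FPRAS. In *SODA*, 2026.
- H. D. Pfister, J. B. Soriaga, and P. H. Siegel. On the achievable information rates of finite state ISI channels. In *GLOBECOM*, 2001.
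- L. Stockmeyer. The complexity of approximate counting. In *STOC*, 1983.
- S. Zhao, S. Chaturapruek, A. Sabharwal, and S. Ermon. Closing the gap between short and long XORs for model counting. In *AAAI*, 2016.
- D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3, 2007.

## 6 Appendix

### 6.1 Proof of Proposition 1

Let $X\sim\mu$ be independent of $J$, and write $Y_t=X_{J_t}$. For sets of positions $U$ and $P$, let
$$I(U\mid P)=-\log\mu(Y_U\mid Y_P),$$
where the probability is computed with $J$ fixed. This quantity obeys the chain rule.

We use the following consequence of Markov's inequality. For discrete random variables $Z,Z'$ and any conditional probability mass function $\varphi$,
$$\Pr\big[\varphi(Z'\mid Z)>2^\kappa\Pr(Z'\mid Z)\big]\le2^{-\kappa}.\tag{3}$$
In particular, for fixed $P'\subseteq P$ and a fixed position $u$,
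$$\Pr[I(U\mid P')<I(U\mid P)-\kappa]\le2^{-\kappa},\qquad \Pr[I(\{u\}\mid P)>\kappa]\le2^{1-\kappa}.\tag{4}$$

Define
$$z_P(i)=\min\{a,-\log\mu(X_i\mid Y_P)\},\qquad \bar z(P)=\frac1n\sum_{i=1}^n z_P(i).$$
Let $\mathcal P_s$ be the family of sets obtained from a prefix $[t]$, $t\le t_s$, by deleting a possibly empty interval. Put $\psi_s=\min_{P\in\mathcal P_s}\bar z(P)$. Then $a\ge\psi_1\ge\dots\ge\psi_N\ge0$.

**Lemma 1.** *With probability at least $1-n^{-2}$,*
$$-\log\mu(X)\le(1+\varepsilon)^2\sum_s n_s\psi_s+O(q^2L^3).$$

*Proof.* Fix $1\le s<N$ and $P\in\mathcal P_s$, and let $U$ be stage $s+1$. With $J$ fixed, apply (3) to $Z=Y_{[t_s]}$, $Z'=Y_U$ and
$$\varphi(y_U\mid Z)=\prod_{u\in U}\frac{\mu(X_{J_u}=y_u\mid Y_P)+2^{-a}}{1+2^{1-a}}.$$
Since $T\le n^2\le2^a$, we get $I(U\mid[t_s])\le\sum_{u\in U}z_P(J_u)+3+\sigma$ except with probability $2^{-\sigma}$.

Given $X$ and $J_1,\dots,J_{t_s}$, the summands are independent, lie in $[0,a]$, and have mean $\bar z(P)$. Each satisfies $\mathbf E\,e^{\varepsilon z/a}\le e^{\varepsilon(1+\varepsilon)\bar z(P)/a}$. Their sum is therefore at most $(1+\varepsilon)n_{s+1}\bar z(P)+a\sigma q$ except with probability $e^{-\sigma}$.

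There are at most $n^4$ pairs $(s,P)$. Take a union bound, choose the minimizing $P$ for each $s$, and use $n_{s+1}\le(1+\varepsilon)n_s+1$. This gives
$$I(\text{stage }s+1\mid[t_s])\le(1+\varepsilon)^2n_s\psi_s+O(qL^2)$$
for all $s$ simultaneously. By (4), stage 1 contributes at most $\sigma$ except with probability $2^{1-\sigma}$. The list $J$ covers $[n]$ except with probability $n^{-3}$. When it does, the contributions of the stages sum to $-\log\mu(X)$. ∎

Call a schedule *robust* if each group with $\lambda<q$ satisfies (2) with both right-hand sides halved, and every one-position conditional probability involved is at least $2^{-D}$.

**Lemma 2.** *With probability at least $1-n^{-2}$, the following holds for every profile. Every window in a stage with $R/\ell_s\le\psi_s$ has a robust schedule.*

*Proof.* There are at most $n^4$ choices of a stage $s$, a group length $\ell$, and a position $t$ after which the window starts. Fix one choice and put $\rho=R/\ell$. We may assume $\rho\le a$, because $\psi_s\le a$. The stage has room for $w$ further groups after the window. Number these $w+1,\dots,2w$.

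*Scores.* Let $g\le h\le2w$ and $u\in[\ell]$. Let $P_u$ consist of $[t]$, the groups in $[h]\setminus\{g\}$, and the first $u-1$ positions of group $g$. Note that $P_u\in\mathcal P_s$. Let $i_u$ be the variable at the $u$-th position of group $g$, and put
$$\xi_u=\begin{cases}\rho\,z_{P_u}(i_u)/\bar z(P_u)&\text{if }\bar z(P_u)\ge\rho,\\ \rho&\text{otherwise.}\end{cases}$$
For $j\in[\log q]$, say that $g$ *passes level $j$ in context $h$* if every interval $U\subseteq[\ell]$ satisfies
$$\sum_{u\in U}\xi_u\ge(1-j\varepsilon)\rho|U|-D/2.\tag{5}$$
Passing a level implies passing all higher levels. Define the score
$$F_{h,g}=\varepsilon\sum_{j=1}^{\log q}2^{j-1}\,\mathbf 1[g\text{ fails level }j\text{ in context }h]\in[0,1].$$

*The last group has a small expected score.* Take $g=h$, and condition on $X$ and on the indices before group $h$. Each $\xi_u$ lies in $[0,a]$. Given the preceding indices, it has mean $\rho$ and variance at most $a\rho$.

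We use the inequality of Freedman [1975]. A martingale starting at 0, with increments bounded by $a$ and total conditional variance at most $v$, ever reaches absolute value $x$ with probability at most $2\exp(-x^2/(2v+2ax/3))$.

Cut the group into at most $j$ blocks of length $\lceil\ell/j\rceil$, the last possibly shorter. In each block we may take $v=2aR/j$. So the partial sums of $\xi_u-\rho$ within every block stay in $[-D/8,D/8]$, except with probability
$$2j\exp\big(-jD^2/(320aR)\big)=2je^{-6.25j}\le4^{-j}.$$
An interval $U$ consists of at most $|U|j/\ell$ full-length blocks and at most two other pieces. On the above event its deficit is at most
$$(|U|j/\ell)\,D/8+D/2\le j\varepsilon\rho|U|+D/2,$$
so (5) holds. The conditional expectation of $F_{h,h}$ is therefore at most $\varepsilon/2$, and that of $e^{F_{h,h}}$ is at most $e^\varepsilon$. Hence, except with probability $e^{-\sigma}$,
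$$\sum_{h=w+1}^{2w}F_{h,h}\le\varepsilon w+\sigma=2\sigma.$$

*Some context has a small total score.* Let $\bar F_h=\frac1h\sum_{g\le h}F_{h,g}$. Let $\mathcal G_h$ be generated by $X$, the indices $J_1,\dots,J_t$, the multiset of index strings of groups $1,\dots,h$, and the ordered index strings of groups $h+1,\dots,2w$.

Then $\mathcal G_h\subseteq\mathcal G_{h-1}$, and $F_{h,h}$ is $\mathcal G_{h-1}$-measurable. Exchangeability of the groups gives $\mathbf E[F_{h,h}\mid\mathcal G_h]=\bar F_h$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
$$\mathbf E\big[e^{\bar F_h/2-F_{h,h}}\mid\mathcal G_h\big]\le1.$$
Iterate this from $h=2w$ down to $w+1$ and apply Markov's inequality. Except with a further probability $e^{-\sigma}$, we get $\sum_{h>w}\bar F_h\le6\sigma$. Some $h\in(w,2w]$ therefore has $\sum_{g\le h}F_{h,g}\le12\sigma$. In this context, at most $24w2^{-j}$ groups fail level $j$.

Order groups $1,\dots,w$ by decreasing number of failed levels. A group in a place $i$ with $\lambda(i)=j<q$ passes level $j$, because $i>32w2^{-j}$. Reordering within equal values of $\lambda$ gives a schedule with the same property.

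*This schedule is robust.* Suppose $\psi_s\ge\rho$. Then $\xi_u\le z_{P_u}(i_u)$. By the chain rule, (5) bounds from below the information of an interval of $g$, given $[t]$, the other groups of the context, and the preceding positions of $g$. The schedule conditions on a subset of these positions.

Apply the first part of (4), with $\kappa=D/4$, to every context, schedule, group and interval. Apply the second part, with $\kappa=D$, to every schedule and position. There are at most $2^{7w}n^6$ such events, so their total probability is below $e^{-\sigma}$.

Outside these events, all one-position probabilities are at least $2^{-D}$. Moreover, consider a group with $\lambda=j<q$ and integers $0\le k\le k'\le R$. Under the schedule's conditioning, the information in positions $(\lfloor k/\rho\rfloor,\lfloor k'/\rho\rfloor]$ of the group is at least
$$(1-j\varepsilon)(k'-k)-a-3D/4\ \ge\ (1-j\varepsilon)(k'-k)+q+1-D.$$

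For $k\ge5D$, at most $(1-j\varepsilon)(k'-k)+q$ controlled rows have numbers in $(k,k']$. This gives the second inequality in (2) with a factor 2 to spare. For the first, take $k=0$ and let $k'$ be the number of the $e$-th controlled row. The information is at least
$$e+5D(1-j\varepsilon)+1-D\ge e+3D+1,$$
since $j\varepsilon\le1/5$. The total failure probability over all windows is at most $3n^4e^{-\sigma}\le n^{-2}$. ∎

**Lemma 3.** *Suppose that $f$ vanishes on strings that are not spread, and that $\alpha=\sum_v\nu(v)f(v)>0$. Let the inner matrix be random, and let the targets be uniform and independent of it. Then the output of Split is within total variation distance $4R2^{-3D/2}/\alpha$ of the law $\nu f/\alpha$.*

*Proof.* Ignore the population limit for now. Generate the full forest, with $M2^d$ leaves, before deleting anything. Let $W_v$ count the final survivors equal to $v$, and let $W=\sum_vW_v$. Each leaf has law $\nu$ and meets all targets with probability $2^{-d}$. So $\mathbf EW_v=M\nu(v)f(v)$.

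For two leaves with strings $v,v'$, let $\kappa$ count the $e$ for which $v_{\le\tau_e}=v'_{\le\tau_e}$. Both leaves meet all targets with probability $2^{\kappa-2d}$. Fix the first leaf and condition on its string being a given spread $v$.

If the leaves have no common ancestor below a root, then $v'$ is independent of $v$. The first part of (2) gives
$$\mathbf E[2^\kappa f(v')]\le\alpha+\sum_e2^e\nu(v_{\le\tau_e})\le\alpha+d2^{-3D}.$$
If their last common ancestor has depth $e\ge1$, the second part of (2) gives $\mathbf E\,2^\kappa\le d2^{e+D}$. There are at most $2^{d-e}$ such leaves, counting the first leaf itself when $e=d$. Therefore
$$\mathbf EW^2\le M\alpha\big[M(\alpha+d2^{-3D})+d^22^D\big].$$
It follows that $\mathrm{Var}(W/M)\le\eta^2$, where $\eta=2R2^{-3D/2}$.

The output is $v$ with probability $\mathbf E[W_v/W;\,W>0]$. Counting failure as an outcome, its $\ell_1$ distance from $\nu f/\alpha$ is at most
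$$\mathbf E\Big[\sum_vW_v\Big|\frac1W-\frac1{M\alpha}\Big|;\,W>0\Big]+\Pr[W=0]=\mathbf E\Big|1-\frac W{M\alpha}\Big|\le\frac\eta\alpha.$$
Finally, the expected population after each deletion is $M$. The limit is thus exceeded with probability at most $d2^{-2D}\le\eta$. ∎

**Choosing the profile.** Let $Z=-\log\mu(X)$. Then $\Pr[Z>n+y]\le2^{-y}$. When $H(\mu)\ge1$, this gives
$$H(\mu)\le H(\mu)-1+(n+2)\Pr[Z\ge H(\mu)-1]+0.4.$$
Hence $Z\ge H(\mu)-1$ with probability at least $1/(4n)$, which is trivially true when $H(\mu)<1$. With probability at least $1/(8n)$, this event and the conclusions of Lemmas 1 and 2 all hold. Consider such an outcome.

Let $\ell_s$ be the least stage length that is at least $R/\psi_s$, or $\infty$ if there is none. This is a profile. If $\ell_s=\infty$, then $n_s\psi_s<R$. Otherwise $\ell_s\le(1+2\varepsilon)R/\psi_s$, because $R/\psi_s\ge q$. Stage $s$ contributes at least $(1-45\varepsilon)n_sR/\ell_s-2wR$ rows. By Lemma 1,
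$$m_0\ge(1-49\varepsilon)H(\mu)-O(q^4L^3).$$

Now replace by $\infty$ every $\ell_s$ with $\ell_sm_0>qRT$. Such a stage had at most $n_sR/\ell_s\le\varepsilon m_0n_s/T$ rows. So at most $\varepsilon m_0$ rows are lost, and the new profile is admissible.

There are at most $4^N$ profiles. Hence one fixed admissible profile has the required number of rows and, with probability at least $2\gamma$ over $(X,J)$, has a robust schedule in every window. Fix this profile.

**Analyzing Attempt.** By Hoeffding's inequality, each estimate $\tilde p$ lies in $[p,p+2\zeta]$ except with probability $\exp(-2^D)$. In the analysis we clip the estimates to this interval. Attempt makes $2^{O(D)}$ estimates, so this changes its success probability by at most $2^{-D}$. After clipping, only valid schedules pass the test. Every robust schedule passes, because $(1+1/(2T))^T<2$. In particular, each $f$ vanishes on strings that are not spread.

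Define the *ideal process* by replacing each call to Split with an exact draw from $\nu f/\alpha$. By Bayes' rule, this is the law of the group given the state and the label. The ideal process therefore produces values and labels with the same joint law as drawing $X\sim\mu$ once and labeling every window. It avoids failure with probability at least $2\gamma$.

In the real process, $b_c$ is first used when (1) is solved for layer $c$. The map from $b_c$ to the $w_c$ targets is a bijection. So these targets are uniform and independent of everything earlier, and each is used only in its own group's call. That group's inner matrix is also unused until then. Lemma 3 thus applies conditionally at every call, and we can couple the two processes call by call.

Fix a window, a place $i$ and a schedule $\pi$. The corresponding $\alpha$ is the conditional probability that the label is $\pi$, given the values fixed before place $i$. In the ideal process, therefore,
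$$\mathbf E\big[\mathbf 1[\text{label}=\pi]/\alpha\big]\le1.$$
Summing over windows, places and schedules, the two processes disagree with probability at most $T\,2^{7w}\cdot4R2^{-3D/2}\le2^{-D}$. Attempt succeeds with probability at least $2\gamma-2^{1-D}\ge\gamma$. ∎

### 6.2 Proof of Theorem 1 and Corollary 1

For each admissible profile, Design draws $\lceil2n/\gamma\rceil$ independent choices of $J$ and the inner matrices. For each choice it estimates, to within $\gamma/8$, the success probability of Attempt on a uniform $b$. Among the choices with estimate at least $3\gamma/8$, it keeps one with the most rows. This takes time $n^{O(1/\varepsilon)}$, even when all estimates are required to be accurate with probability $1-2^{-n}$.

For the profile of Proposition 1, a draw has success probability at least $\gamma/2$ with probability at least $\gamma/2$. So, except with probability $1/(2n)$, the retained matrix $A_0$ has at least as many rows as that profile and has success probability at least $\gamma/4$.

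Let $G$ be the set of right-hand sides on which Attempt succeeds with probability at least $\gamma/8$. It has density at least $\gamma/8$. Since $|G|\le2^n$, we also have $m_0\le n+\log(8/\gamma)$.

Draw uniform vectors $v_1,\dots,v_k\in\mathbb F_2^{m_0}$. Let $\beta_i$ be the fraction of points outside $G+\mathrm{span}(v_1,\dots,v_i)$. This sequence is nonincreasing. Given the first $i$ vectors, $\mathbf E\beta_{i+1}=\beta_i^2$.

- If $\beta_i>1/2$, put $\delta=1-\beta_i$. The covered set meets its random translate in expected density $\delta^2\le\delta/2$. With probability at least $1/3$, the covered density grows to at least $5\delta/4$.
- If $\beta_i\le1/2$, then $\beta_{i+1}\le\beta_i^{3/2}$ with probability at least $1-\sqrt{\beta_i}\ge1/4$.

After $O(\log(n/\gamma))$ such favorable steps, $\beta_i<2^{-m_0}$ and hence $\beta_i=0$. By a Chernoff bound, some $k=O(\log(n/\gamma))=O(qL)$ gives $\beta_k=0$ except with probability $1/(2n)$.

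Choose a matrix $E$ of full row rank whose kernel is $\mathrm{span}(v_1,\dots,v_k)$. In systematic form it has at most $k+1$ ones per row. Design outputs $A=EA_0$, which has $m\ge m_0-k$ rows. This proves (a). The hint consists of the profile, $J$, the inner matrices and $E$.

Given $b$, Solve runs Attempt $\lceil8n/\gamma\rceil$ times on each of the at most $2^k$ vectors $b'$ with $Eb'=b$. One of these vectors lies in $G$, which proves (b).

By admissibility, a row of $A_0$ involves at most $wqRT/m_0$ variables. Multiplying by $k+1$ proves (c). ∎

The three classes in Corollary 1 are closed under assigning variables and have polynomial-time emptiness tests. Each has a sampler with total variation error $\delta$ that runs in time polynomial in the input size and $1/\delta$ [Meel and de Colnet, 2026, Jerrum et al., 2004, Anari et al., 2019]. Using it with $\delta=n^{-1-C/\varepsilon}$ in place of the exact sampler changes each success probability by at most $1/n$. The output of Solve can be checked, so Solve can be repeated until it succeeds. ∎

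### 6.3 Hard Instances

Notation from here on is independent of Section 3. Take $c=10^{-7}$ and put
$$\Lambda=\lfloor(\log n)/50\rfloor,\quad p=2^{2\Lambda},\quad k=2^{18\Lambda},\quad n_0=pk,\quad u=2^{12\Lambda}.$$
Let $g$ be the power of two in $(1/(512\varepsilon),1/(256\varepsilon)]$. For large $n$ we have $\varepsilon\ge2^{-\Lambda}$, so $2g\le2^\Lambda$.

**Types.** A *type* is a sequence $\theta_1\ge\dots\ge\theta_p$ of the following form. For $j\le2^\Lambda$, put $\theta_j=k2^{-\Lambda}$. For $s=\Lambda,\dots,2\Lambda-1$, cut the indices in $(2^s,2^{s+1}]$ into $2g$ equal runs. On run $i$, put
$$\theta_j=k2^{-s}\Big(1-\frac{i-\beta_{s,i}}{4g}\Big),$$
where the bits $\beta_{s,i}$ satisfy $\beta_{s,2i-1}+\beta_{s,2i}=1$ for $i\in[g]$.

A type is specified by $g\Lambda$ free bits. All types have entries in $[k/p,k]$. They have the same sum $H$, and $n^{1/3}\le k\le H\le2\Lambda k$.

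By the Gilbert–Varshamov bound, there is a set $\Theta$ of types, any two of which differ in at least a quarter of their free bits, with
$$n^{4c/\varepsilon}\le2^{g\Lambda/6}\le|\Theta|\le2^{\Lambda2^\Lambda}.$$
Each differing bit contributes $k/(8g^2)$ to $\sum_j(\theta_j-\theta'_j)^+$. Hence distinct $\theta,\theta'\in\Theta$ satisfy
$$\sum_j\min\{\theta_j,\theta'_j\}\le H-\frac{\Lambda k}{32g}\le(1-4\varepsilon)H.\tag{6}$$

**Instances.** A *random instance* on $n_0$ variables is drawn as follows. Choose $\theta\in\Theta$ uniformly. Independently, partition the variables at random into $p$ numbered components of size $k$. Put each point of $\{0,1\}^k$ into $S_j$ independently with probability $2^{\theta_j-k}$. The instance is the product of the sets $S_j$, with $S_j$ placed on component $j$.

Call an instance *regular* if its size is $(1\pm2^{-u/2})2^H$. Since every $\theta_j\ge4u$, a Chernoff bound shows that a random instance is regular except with probability $p\exp(-2^u)$.

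**Lemma 4.** *Fix a matrix $B$ with $n_0$ columns and rank at least $(1-3\varepsilon)H$, and fix $b$. An algorithm making at most $Q_0=2^{2^{8\Lambda}}$ sampler calls on a random instance finds a member $x$ with $Bx=b$ with probability at most $2/|\Theta|$.*

*Proof.* Let $\phi(j)$ be the expected rank of $jk$ columns chosen at random without replacement, and let $d_j=\phi(j)-\phi(j-1)$. Submodularity of rank gives $d_1\ge\dots\ge d_p$. The sum of the $d_j$ is the rank of $B$.

Call $\theta$ *compatible* if $\theta_j\ge d_j-3u$ for all $j$. If two types were compatible, (6) would give
$$\mathrm{rank}\,B\le(1-4\varepsilon)H+3pu<(1-3\varepsilon)H.$$
So the random type is compatible with probability at most $1/|\Theta|$.

Exchanging one column for another changes a rank by at most one. By Azuma's inequality, for every $j$, every union of $j$ components has rank within $u$ of $\phi(j)$, except with probability $2^{p+1}e^{-u^2/(2n_0)}$. Fix a partition with this property and an incompatible type, say with $\theta_j<d_j-3u$.

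Let $\pi$ be any ordering of the components. Let $e_i$ be the rank that component $\pi(i)$ adds to components $\pi(1),\dots,\pi(i-1)$. Some $i\le j$ has $\pi(i)\ge j$. For this $i$,
$$e_i\ge d_i-2u\ge d_j-2u>\theta_{\pi(i)}+u.\tag{7}$$

Implement a sampler call by one *scan* per component. A scan examines the points consistent with the call in random order until it finds a member. Membership is decided when a point is first examined. A point is *discovered* when it is first found to be a member. After one extra call that checks the output, all $p$ parts of a successful output have been discovered.

For each component, fix the call at which its part is discovered. There are at most $(Q_0+1)^p$ choices. Let $\pi$ order the chosen scans from latest to earliest, and take $i$ as in (7).

When the scan of $\pi(i)$ begins, the parts in components $\pi(i+1),\dots,\pi(p)$ are known. Reduce $Bx=b$ modulo the span of the columns of components $\pi(1),\dots,\pi(i-1)$. This confines the part in $\pi(i)$ to a known set that is empty or is an affine subspace of codimension $e_i$. The probability that this set contains an unexamined member is at most $2^{\theta_{\pi(i)}-e_i}\le2^{-u}$.

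The success probability is thus at most
$$\frac1{|\Theta|}+2^{p+1}e^{-u^2/(2n_0)}+(Q_0+1)^p2^{-u}\le\frac2{|\Theta|}.\qquad∎$$

### 6.4 Proof of Theorem 2

We combine many independent instances, so that no matrix suits more than a small fraction of them. We must also prevent the sampler from selecting a favorable instance for the solver.

**The set.** Let $h=\lceil H\rceil$ and $n'=n-h$. For large $n$ we have $h\le n_0$ and $n'\ge8n_0^2$. For each $v\in\{0,1\}^h$ we choose a set $M_v\subseteq[n']$ of size $n_0$ and a *filler* assignment to $[n']\setminus M_v$. We place an independent random instance $S^v$ on $M_v$. Let
$$S=\{(v,x'):x'\text{ agrees with the filler of }v\text{ and }x'_{M_v}\in S^v\}.$$

For a partial assignment $\omega$, call $v$ a *candidate* if $\omega$ is consistent with $v$ and with its filler. Call a candidate *clean* if $\omega$ assigns no variable of $M_v$. We claim that the sets $M_v$ and the fillers can be fixed so that, for every $\omega$, either there are at most $1000n$ candidates or at least $1/8$ of the candidates are clean.

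To see this, choose them uniformly and independently. Suppose $\omega$ assigns $e$ variables of $x'$. A value $v$ consistent with $\omega$ is a candidate with probability at most
$$2^{-e}\min\{2^{n_0},(1+n_0/n')^e\}.$$
It is a clean candidate with probability at least $2^{-e}(1-en_0/n')$.

If $e>2n_0$, the expected number of candidates is at most 1. Otherwise the expected number of clean candidates is at least half the expected number of candidates. Apply Chernoff bounds, according to whether the expected number of candidates is at most or more than $100n$. The claim fails for $\omega$ with probability at most $2\exp(-6n)$. A union bound over the $3^n$ partial assignments proves it. Fix such a choice.

**Simulating the sampler.** Put $Q=n^{c/\varepsilon}$, so $Q\ge n$. Suppose all the instances $S^v$ are regular. We simulate a call $\omega$ using the samplers of the individual instances.

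- If there are more than $1000n$ candidates, choose one uniformly and draw an unconditioned sample from its instance. Accept the resulting point if it is consistent with $\omega$. Try up to $n$ times. Each try is accepted with probability at least $1/8$. By regularity, the total variation error is $O(2^{-u/2})+(7/8)^n$.
- Otherwise, estimate for each candidate the number of points of its instance that are consistent with $\omega$. By the sampling-to-counting reduction of Jerrum et al. [1986], $\mathrm{poly}(n,Q)$ calls give all these numbers to relative error $1/(100Q)$, except with probability $1/(100Q)$. Choose a candidate in proportion to the estimates and sample from its instance given $\omega$. Return $\bot$ if there are no consistent points.

Each simulated call has error at most $1/(10Q)$. The simulated solver's success probability is therefore within $1/10$ of the original's. Including a final check of its output, it makes at most $Q_0$ calls and touches at most $1001nQ$ instances.

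**One matrix and advice string.** Fix an advice string and a matrix $A$ with $m$ rows, where $(1-\varepsilon)(h+H-1)\le m\le2n$. Let $P$ be the probability, over $b$ and the coins, that the simulated solver succeeds with a point of a regular instance. This is a function of the instances.

Run the solver $K=2^u$ times on the same instances, with independent right-hand sides and coins. Condition on the earlier runs and on the complete contents of every instance that they touched. The untouched instances remain independent random instances. The next run can succeed in three ways.

1. *Through a regular instance touched earlier.* These instances contain at most $1001nQK\,2^{H+1}$ points. Since $m\ge3H/2$, the probability that $b$ is the image of one of them is $o(1)$.
2. *Through a $v$ for which the columns of $A$ in $M_v$ have rank below $(1-3\varepsilon)H$.* Such points have at most $2^{h+(1-3\varepsilon)H}$ images. Since $m\ge h+(1-2\varepsilon)H-1$, this has probability at most $2^{1-\varepsilon H}=o(1)$.
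3. *Through any other instance.* Condition on the run up to the moment when it first touches its $i$-th new instance. The rest of the run is an algorithm for that instance, with a fixed matrix and right-hand side, which can simulate the other instances itself. By Lemma 4 and a union bound over $i$, this case has probability at most $2002nQ/|\Theta|=o(1)$.

Each run therefore succeeds with conditional probability at most $1/8$. Hence $\mathbf EP^K\le8^{-K}$, and $\Pr[P\ge1/4]\le2^{-K}$.

**All matrices and advice strings.** There are at most $2^{K/2}$ pairs of a matrix with at most $2n$ rows and an advice string of at most $2^{n^c}$ bits. So for some choice of the instances, all of them are regular and $P<1/4$ for every pair considered above.

For this choice, $\log|S|\ge h+H-1\ge n^{1/3}$, and the original solver succeeds with probability less than $1/4+1/10$. Finally, if $A$ has more than $2n$ rows, a uniform $b$ lies in its range with probability at most $2^{-n}$. ∎

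### 6.5 Proof of Theorem 3

(a) Use the construction of Section 3 with a uniformly random admissible profile. Keep the first $\lceil(1-\varepsilon)H\rceil$ rows of $A_0$, padding with zero rows if there are too few. The advice consists of the profile, $J$ and the inner matrices. The solver fills in the remaining right-hand sides at random and runs Attempt.

Since $H\ge n^{1/3}$ and $\varepsilon\ge n^{-c}$, the profile of Proposition 1 has enough rows. It is chosen with probability at least $4^{-N}$. The success probability is at least $4^{-N}\gamma=n^{-O(1/\varepsilon)}$.

(b) Take $H$ and a random instance from Section 6.3, and fix the other $n-n_0$ variables to zero. Condition on the matrix and the advice, which are independent of the instance.

If the $n_0$ relevant columns have rank below $(1-3\varepsilon)H$, a uniform $b$ lies in their span with probability at most $2^{-2\varepsilon H}\le1/|\Theta|$. Otherwise Lemma 4 applies. So the average success probability is at most $2/|\Theta|$. The instance is regular with probability at least $1/2$. Hence on some regular instance the success probability is at most $4/|\Theta|\le n^{-c/\varepsilon}$. ∎
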